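# How Much Autocorrelation Can Cross-Validation Tolerate When Counting Jumps in Regression Curves?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The COPS method of Wang, Zou and Qiu estimates the number of jumps in a regression curve by letting the odd- and even-indexed observations validate each other. The two halves are interlaced, so any positive serial correlation might be expected to ruin it. We show that it has an exact, nonzero tolerance. We consider a fixed curve with a $C^2$ continuity part, an equally spaced design, and a bandwidth $n^{-\eta}$ with $1/5\le\eta<1$. Under stationary invertible Gaussian ARMA errors, COPS is consistent if and only if the spectral density satisfies $g(0)<3g(\pi)$. For AR(1) errors, this means a coefficient below $2-\sqrt3$. At the threshold, with a fixed number of candidates, the number of spurious jumps has a discrete arcsine limit. We then consider non-Gaussian linear errors with nonnegative coefficients, again with a fixed number of candidates. When $g(\pi)<g(0)<3g(\pi)$, consistency holds for every innovation law with $q\ge2$ finite moments if and only if $q\ge(2-\eta)/(1-\eta)$. With fewer moments, arbitrarily weak positive autocorrelation can cause inconsistency.

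*Keywords:* Arcsine law; Autocorrelation; Cross-validation; Heavy tails; Jump discontinuity; Order-preserved splitting.

## 1 Introduction

Jump regression is mostly applied to data collected over time, whose errors are seldom independent. Consider the model

$$Y_i=f(i/n)+\varepsilon_i,\quad i=1,\dots,n,\qquad f(t)=f_{\rm C}(t)+\sum_{j=1}^{J^*}\delta_j^*I_{\{t\ge t_j^*\}},\tag{1}$$

where $f_{\rm C}$ is smooth and the number of jumps $J^*$ is to be determined.

Classical estimates of $J^*$ need a threshold or a penalty (e.g., Xia and Qiu, 2015). Building on Zou et al. (2020), Wang et al. (2021) removed that need. Their method, cross-validation with order-preserved splitting (COPS), finds candidate jumps in one parity class of the data and checks their magnitudes in the other. The consistency theorems in these two papers and in Pein and Shah (2021) assume independent errors.

Under dependence, existing consistent methods account for the correlation explicitly, by decorrelating the data (Chakar et al., 2017) or by normalizing a scan statistic (Wu and Zhou, 2019). What is known about ordinary cross-validation is discouraging. In kernel smoothing, positive correlation biases the selected bandwidth downward, and strong enough correlation leads to near interpolation (Altman, 1990; Chu and Marron, 1991; Hart, 1991). Pelagatti et al. (2026) observe a similar collapse numerically for splines with discontinuities.

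Wang et al. (2021) call for an extension of their method to autocorrelated data. We ask instead how much autocorrelation the *unmodified* method can bear. The answer has three parts.

1. For Gaussian errors, the boundary is $g(0)=3g(\pi)$, where $g$ is the spectral density. This holds however many spare candidates are examined.
2. With a fixed number of candidates, the Gaussian transition takes place in a window of width $\{\log(1/h)\}^{-1/2}$, where $h$ is the bandwidth. Inside the window, the number of spurious jumps behaves like the location of the maximum of a random walk.
3. For linear errors with nonnegative coefficients and a fixed number of candidates, the tolerance persists under an exact moment condition. This condition is weak enough to let single outliers dominate the scan, so the result is not a consequence of Gaussian approximation.

To our knowledge, these are the first necessary and sufficient conditions for cross-validated counting of jumps under dependent errors.

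Section 2 describes the method and treats Gaussian errors. Section 3 treats heavy tails, and Section 4 gives some remarks. All proofs are in the Supplementary Material.

## 2 Estimation of the number of jumps under Gaussian errors

### 2.1 The method and the error model

Let $O$ and $E$ be the sets of odd and even indices. For a fold $F\in\{O,E\}$, write $\bar F$ for the other fold. Let $\widehat\delta^F(t)$ be the right-sided minus the left-sided local linear fit at $t$, computed from fold $F$ with bandwidth $h$. An observation at $t$ counts on the right. As in the numerical work of Wang et al. (2021), the kernel is $1.5(1-u^2)$ on $[0,1]$ and the exclusion radius is $h$.

Let $\mathcal G$ be the set of design points in $[h,1-h]$. The candidate $\widehat t_j^F$ maximizes $|\widehat\delta^F|$ over the points of $\mathcal G$ farther than $h$ from $\widehat t_1^F,\dots,\widehat t_{j-1}^F$. Ties go to the smaller point. The search stops after $\bar J$ steps or when no point is left, giving $\bar J_F$ candidates. The recommended default is $\bar J=\lceil1/h\rceil$.

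The COPS estimate $\widehat J^*$ minimizes, over $1\le J\le\min(\bar J_O,\bar J_E)$,

$$\sum_F\Big[\sum_{j\le J}\{\widehat\delta^{\bar F}(\widehat t_j^F)-\widehat\delta^F(\widehat t_j^F)\}^2+\sum_{J<j\le\bar J_F}\widehat\delta^{\bar F}(\widehat t_j^F)^2\Big].$$

Equivalently, it maximizes the cumulative *gain*

$$\Gamma(J)=\sum_{j\le J}(\Delta_j^O+\Delta_j^E),\qquad \Delta_j^F=2\,\widehat\delta^F(\widehat t_j^F)\,\widehat\delta^{\bar F}(\widehat t_j^F)-\widehat\delta^F(\widehat t_j^F)^2.\tag{2}$$

The following two assumptions are in force throughout.

**Assumption 1** (*Curve and bandwidth*). The function $f$ is fixed, with $f_{\rm C}\in C^2[0,1]$, $J^*\ge1$, $0<t_1^*<\dots<t_{J^*}^*<1$ and all $\delta_j^*\ne0$. The bandwidth is $h=n^{-\eta}$ with $1/5\le\eta<1$, and $\bar J>J^*$.

**Assumption 2** (*Errors*). We have $\varepsilon_i=\sum_{l\ge0}\psi_l\xi_{i-l}$, where the $\xi_i$ are i.i.d. with a fixed law of mean zero and variance one. For some $C_0$ and $\beta<1$, $|\psi_l|\le C_0\beta^l$ and $\inf_x|\sum_l\psi_le^{\mathrm ilx}|\ge1/C_0$.

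Assumption 2 covers all causal invertible ARMA processes. Define

$$a=\sum_{l\text{ even}}\psi_l,\qquad b=\sum_{l\text{ odd}}\psi_l,\qquad \rho=\frac{2ab}{a^2+b^2}=\frac{g(0)-g(\pi)}{g(0)+g(\pi)}\in(-1,1).$$

The number $\rho$ is the limiting correlation between $\widehat\delta^O(t)$ and $\widehat\delta^E(t)$.

### 2.2 Theoretical results

By (2), a candidate has positive gain exactly when the other fold reproduces more than half of its signed magnitude. A Gaussian noise peak is reproduced in proportion $\rho$, which suggests the threshold $\rho=1/2$.

**Theorem 1.** *Suppose the innovations are Gaussian.*

*(i) If $\rho<1/2$, then $\Pr(\widehat J^*=J^*)\to1$ for every sequence $\bar J$.*

*(ii) If $\rho>1/2$ and $\bar Jh\to0$, then $\Pr(\widehat J^*=\bar J)\to1$.*

*(iii) If $\rho>1/2$ and $\liminf\bar Jh>0$, then $\Pr(\widehat J^*\ge c/h)\to1$ for some $c>0$.*

**Theorem 2.** *Suppose the innovations are Gaussian and $\bar J=J^*+R$ with $R$ fixed. Let the $\psi_l$ depend on $n$, with $C_0$ and $\beta$ fixed, so that $(\rho-1/2)\sqrt{2\log(1/h)}\to\theta\in\mathbb R$. Then*

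$$\widehat J^*-J^*\ \xrightarrow{d}\ \underset{0\le k\le R}{\arg\max}\ \sum_{j=1}^k\Big(\zeta_j+\frac{4\theta}{\sqrt6}\Big),$$

*where the $\zeta_j$ are i.i.d. $N(0,1)$. In particular, if $\rho=1/2$, then*

$$\Pr(\widehat J^*=J^*+k)\to\binom{2k}{k}\binom{2R-2k}{R-k}4^{-R},\qquad k=0,\dots,R.$$

Taking $R=1$ shows that, at $\rho=1/2$, $\Gamma(J^*+1)>\Gamma(J^*)$ with limiting probability $1/2$. Hence, for Gaussian errors and every $\bar J>J^*$,

$$\text{COPS is consistent}\iff\rho<\tfrac12\iff g(0)<3g(\pi).$$

For AR(1) errors with coefficient $\phi$, we have $\rho=2\phi/(1+\phi^2)$, and the condition is $\phi<2-\sqrt3\approx0.268$. For MA(1) errors, it says that the lag-one autocorrelation is below $1/4$. The strength of the dependence alone is not what matters: the process $\varepsilon_i=0.99\,\varepsilon_{i-2}+\xi_i$ has $\rho=0$.

### 2.3 False discovery rate

Wang et al. (2021) also proposed a selection procedure, SOPS. It computes $W_j=nh\,\widehat\delta^O(\widehat t_j^O)\widehat\delta^E(\widehat t_j^O)$ and selects the candidates with $W_j\ge L$, where

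$$L=\inf\Big\{s>0:\frac{1+\#\{j:W_j\le-s\}}{\#\{j:W_j\ge s\}\vee1}\le\alpha\Big\}.$$

Under their definition, at most $J^*$ selections count as true. SOPS relies on the sign of $W_j$, which leaves it no margin.

**Corollary 1.** *If the innovations are Gaussian, $\rho>0$, $\bar J\to\infty$ and $\bar Jh\to0$, then the false discovery rate of SOPS tends to one for every $\alpha\in(0,1)$.*

## 3 Estimation of the number of jumps under heavy tails

### 3.1 The effect of outliers

Suppose all $\psi_l\ge0$ and $\rho>0$. Put $\phi=\min(a,b)/\max(a,b)\in(0,1)$, so that $\rho=2\phi/(1+\phi^2)$.

One very large innovation creates a peak of some height $y$ in one fold, which we call its *own* fold. It creates a peak of height $\phi y$ in the other fold. There the validation value can be as large as $y$, so the spurious jump can be confirmed for every $\phi>0$, with gain up to $(2\phi-\phi^2)y^2$.

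In its own fold, however, the outlier loses at least $(1-2\phi)y^2$. The net gain is at most $-(1-4\phi+\phi^2)y^2$, which is negative precisely when $\phi<2-\sqrt3$. Thus the Gaussian threshold reappears, this time through a cancellation between the two folds. The proof shows that each such gain is offset by a loss entering (2) at the same step or earlier.

The cancellation can fail when two outliers of opposite parity share a window, because they then confirm each other. This determines the moment condition.

### 3.2 Theoretical results

Let

$$q_*=\frac{2-\eta}{1-\eta}.$$

**Theorem 3.** *Let $\bar J=J^*+R$ with $R\ge1$ fixed.*

*(i) Suppose $\mathbb E|\xi_1|^{2/(1-\eta)}<\infty$. Then $\Pr(\widehat J^*=J^*)\to1$ if $\rho<1/2$, and $\Pr(\widehat J^*=\bar J)\to1$ if $\rho>1/2$.*

*(ii) Suppose all $\psi_l\ge0$ and $0<\rho<1/2$. If $\mathbb E|\xi_1|^{q_*}<\infty$, then $\Pr(\widehat J^*=J^*)\to1$.*

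*(iii) Suppose all $\psi_l\ge0$ and $0<\rho<1/2$. For every $q\in[2,q_*)$ there is a symmetric innovation law with $\mathbb E|\xi_1|^q<\infty$ for which $\limsup_n\Pr(\widehat J^*>J^*)>0$.*

For $h=n^{-1/5}$, part (i) needs $5/2$ moments and $q_*=9/4$. Between these two orders, the largest innovations can exceed the Gaussian noise level of the scan by a power of $n$, and COPS nevertheless remains consistent.

## 4 Concluding Remarks

COPS has a definite tolerance for autocorrelation, set by the ratio $g(0)/g(\pi)$. The constant $1/2$ comes from the squared loss. If the gain in (2) is replaced by $\widehat\delta^F\widehat\delta^{\bar F}-\lambda(\widehat\delta^F)^2$ for a fixed $\lambda\in(0,1)$, the proof of Theorem 1 goes through unchanged with threshold $\rho=\lambda$.

The results have some limits. They concern a fixed curve and a deterministic bandwidth. Theorems 2 and 3 need a fixed number of candidates. The law in Theorem 3(iii) has widely spaced atoms, and regular tails with fewer than $q_*$ moments are not treated. Finally, the critical window shrinks very slowly, so the transition will look gradual at practical sample sizes.

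## Supplementary Material

### A. Preliminaries

Time is measured in index units. Put

$$m=nh,\quad N=1/h,\quad M_r=\sqrt{2\log r},\quad M=M_N,\quad \ell=\lceil\log^2n\rceil.$$

The constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one. The $o(\cdot)$ terms are uniform over grid points.

**Weights.** The equivalent kernel of the one-sided fit is $K^*(u)=\frac{12}{19}(8-15u)(1-u^2)$ on $[0,1]$. Let $\mathcal K(u)=K^*(u)$ on $[0,1]$, $\mathcal K(u)=-K^*(-u)$ on $[-1,0)$, and $\mathcal K=0$ elsewhere. Riemann sums give

$$\widehat\delta^F(t)=\sum_{i\in F}w_i(t)Y_i,\qquad w_i(t)=\frac2m\Big\{\mathcal K\Big(\frac{i-t}m\Big)+O(1/m)\Big\},$$

with $w_i(t)=0$ for $|i-t|\ge m$. These weights annihilate linear functions. Since $\mathcal K$ is Lipschitz except at zero,

$$\sum_i\{w_{i+l}(t)-w_i(t)\}^2+\sum_i\{w_i(t+l)-w_i(t)\}^2\le C|l|/m^2.\tag{3}$$

**Truncation.** We may set $\psi_l=0$ for $l>\ell$. This changes $a$, $b$ and $\rho$ by $O(n^{-10})$. In the Gaussian case, the covariance matrices have eigenvalues bounded below and entries differing by $O(n^{-10})$, so the two laws of the data merge in total variation. In general, truncation changes $\widehat\delta^F$ uniformly by $O_p(n^{-10})$, which is absorbed in the error terms of Lemma 2 and Section D.

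**Standardization.** Let $v^2=2(a^2+b^2)m^{-1}\int\mathcal K^2$ and $X^F=\widehat\delta^F/v$. From now on, gains are divided by $v^2$. The noise part of $X^F$ is

$$U^F(t)=\sum_i\omega_i^F(t)\xi_i,\qquad\omega_i^F(t)=v^{-1}\sum_{l:\,i+l\in F}\psi_lw_{i+l}(t).$$

We have $|\omega_i^F(t)|\le Cm^{-1/2}$ and $\sum_i\omega_i^F(t)=0$, and $\omega_i^F(t)=0$ for $|i-t|>2m$.

Call points *separated* if they are more than $4m$ apart. The noise is independent at separated points, and each step of the search removes at most one of them.

Let $\gamma$ be the autocovariance function of the errors. Its sum over even lags is $a^2+b^2$, and its sum over odd lags is $2ab$. Hence

$$\operatorname{Cov}\{U^F(t),U^{F'}(t')\}=\rho^{I\{F\ne F'\}}A\Big(\frac{t-t'}m\Big)+o(1),\tag{4}$$

where $A(u)=\int\mathcal K(x)\mathcal K(x+u)\,dx/\int\mathcal K^2$. By the Cauchy–Schwarz inequality, $|A|\le1$, and $|A(u)|\le1/2$ for $|u|\ge1$.

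**Lemma 1.** *Let $G^F=\sum_i\omega_i^F\xi_i'$, where the $\xi_i'$ are i.i.d. and centered, with variance tending to one, and are either Gaussian or bounded by $2\sqrt m/\log n$. Put $H^F=(G^{\bar F}-\rho G^F)/\sqrt{1-\rho^2}$ and fix $\epsilon\in(0,1)$.*

*(a) For any deterministic $s_1,\dots,s_p$ with $p\le N$, w.h.p.*

$$\{G^F(t)^2+H^F(t)^2\}^{1/2}\le M_r+\epsilon M$$

*for both folds, all $r$, and all $t\in\mathcal G$ within $2m$ of $s_r$. In particular, the bound $(1+\epsilon)M$ holds w.h.p. on all of $\mathcal G$.*

*(b) Let $r_0(\epsilon)\le r\le N$ and let $n$ be large. Among $r$ deterministic separated points with prescribed signs $e$, at least $r^\epsilon/2$ satisfy $eG^F\ge(1-\epsilon)M_r$, except with probability $\exp(-r^\epsilon/8)$.*

*Proof.* By (3), an increment of $G^F$ over a distance at most $m/\log^2n$ has variance $O(\log^{-2}n)$. In the bounded case its summands are $O(1/\log n)$. Bernstein's inequality and a union bound show that all such increments are at most $C$, except with probability $n^{-2}$. So it suffices to consider a mesh with $O(\log^2n)$ points per window of length $m$.

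By (4), every unit linear combination of $G^F(t)$ and $H^F(t)$ has variance $1+o(1)$. It exceeds a level $x\le CM$ with probability at most $\exp\{-(1-o(1))x^2/2\}$. Sum this at $x=M_r+\epsilon M/2$ over the mesh, over a fine finite net of directions, and over $r$. The total is at most $N^{-\epsilon^2/4+o(1)}\sum_{r\le p}r^{-1}\to0$. This proves (a).

For (b), we use Kolmogorov's lower bound (Ledoux and Talagrand, 1991, Lemma 8.1). For each $\epsilon'>0$, a sum of independent centered variables bounded by $d$, with total variance one, exceeds $x$ with probability at least $\exp\{-(1+\epsilon')x^2/2\}$, provided $x$ is large and $xd$ is small. The same bound holds for a standard Gaussian variable. Each of the $r$ independent points therefore qualifies with probability at least $r^{-1+\epsilon}$, and Chernoff's bound applies. ∎

**Lemma 2.** *Suppose that, for both folds, $v\max_{\mathcal G}|U^F|=o(1)$ and $|U^F|\le C\sqrt{\log n}$ within $2m$ of every jump. Then the first $J^*$ candidates of each fold lie within $o(m)$ of distinct jumps and have positive gains. At every point left after these $J^*$ steps, $X^O=U^O+o(1)$ and $X^E=U^E+o(1)$.*

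*Proof.* Since $\mathcal K$ is odd, Taylor's formula shows that $f_{\rm C}$ contributes $o(h^2)=o(v)$ to $\widehat\delta^F$. The $j$th jump contributes $\delta_j^*B(u)+O(1/m)$, where $u=(nt_j^*-t)/m$ and $B(u)=\int_{|u|\wedge1}^1K^*$. From the formula for $K^*$,

$$B(0)=1,\qquad |B(u)|\le1-c|u|,\qquad|B(u)|\le C(1-|u|)^2\qquad(|u|\le1).$$

Argue by induction on the step. While some jump has no candidate, the next candidate lies within $m$ of such a jump, because $|\widehat\delta^F|=o(1)$ at all other remaining points. Comparing it with the grid point nearest that jump gives $|u|\le C\sqrt{\log n/m}$. Its gain is $v^{-2}\{(\delta_j^*)^2+o(1)\}>0$. Once its neighborhood is removed, this jump contributes $O(\log n/m)=o(v)$ at every remaining point. ∎

We call the candidates with $j>J^*$ *spurious*. Under Lemma 2, $\Gamma$ increases up to $J^*$, so $\widehat J^*\ge J^*$.

We also use Theorem 2 of Arratia et al. (1989). Let each indicator $I_x$ be independent of the family of indicators outside a neighborhood $\mathcal N_x\ni x$. Set

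$$b_1=\sum_x\sum_{x'\in\mathcal N_x}\mathbb EI_x\,\mathbb EI_{x'},\qquad b_2=\sum_x\sum_{x'\in\mathcal N_x\setminus\{x\}}\mathbb E(I_xI_{x'}).$$

Then the family $(I_x)$ is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means. The bound extends to marked indicators: apply it to finite partitions of the mark space, which leave $b_1$ and $b_2$ unchanged, and refine the partitions.

### B. Proofs of Theorem 1 and Corollary 1

Lemma 1(a) verifies the hypotheses of Lemma 2 w.h.p. Fix $F$, let $\mathcal F=\sigma(\varepsilon_i:i\in F)$, and put $Z^F=U^{\bar F}-\rho U^F$.

*Step 1: $Z^F$ is almost independent of the entire training fold.* For $i\in F$,

$$\operatorname{Cov}\{Z^F(t),\varepsilon_i\}=v^{-1}\sum_lc_lw_{i+l}(t),\qquad c_l=\gamma(l)\big(I_{\{l\text{ odd}\}}-\rho I_{\{l\text{ even}\}}\big).$$

By the definition of $\rho$, $\sum_lc_l=0$, so we may replace $w_{i+l}$ by $w_{i+l}-w_i$. By (3), the vector of these covariances has Euclidean norm at most $Cm^{-1/2}\sum_l|c_l||l|^{1/2}=O(m^{-1/2})$.

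The covariance matrix of $(\varepsilon_i)_{i\in F}$ has eigenvalues bounded below. Hence the Gaussian variable $\mathbb E\{Z^F(t)\mid\mathcal F\}$ has variance $O(1/m)$, and its maximum over $\mathcal G$ is $o_p(1)$. The residual $\tilde Z=Z^F-\mathbb E(Z^F\mid\mathcal F)$ is independent of $\mathcal F$.

The candidates $\tau_j$ of fold $F$ and their values $x_j=X^F(\tau_j)$ are $\mathcal F$-measurable. Uniformly over $j>J^*$,

$$X^{\bar F}(\tau_j)=\rho x_j+\tilde Z(\tau_j)+o_p(1).\tag{5}$$

For $I\ge J^*$, let $V(I,J)=\sum_{I<j\le J}x_j^2$. The candidates are more than $m$ apart, so each is within $4m$ of boundedly many others. Also, passing from $Z^F$ to $\tilde Z$ can only reduce the variance of a linear combination. Therefore

$$\Pr\Big\{\Big|\sum_{I<j\le J}x_j\tilde Z(\tau_j)\Big|>\epsilon V(I,J)\ \Big|\ \mathcal F\Big\}\le2e^{-c\epsilon^2V(I,J)}.\tag{6}$$

*Step 2: the spurious values are large enough.* Apply the law of large numbers at separated points away from the jumps. For each $u$, there is $c(u)>0$ such that, w.h.p., the unrestricted search lasts at least $c(u)N$ steps and $|x_j|\ge u$ for $j\le c(u)N$. By Lemma 1(b), $|x_{J^*+1}|\ge M/2$ w.h.p. Since $\bar J_F\le N$, it follows that w.h.p.

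$$V(J^*,J)\ge c\,(M^2+J-J^*)\qquad\text{for all }J^*<J\le\bar J_F.$$

*Step 3: conclusion.* Sum (6) over $J$ with $I=J^*$. The error term in (5) contributes $o_p(1)\sum|x_j|=o_p\{V(J^*,J)\}$, by the Cauchy–Schwarz inequality. Thus, uniformly in $J$,

$$\sum_{J^*<j\le J}\Delta_j^F=\{2\rho-1+o_p(1)\}V(J^*,J).$$

Adding the two folds proves (i).

For (ii), $\bar Jh\to0$ implies that, for every fixed $u$, w.h.p. $|x_j|\ge u$ for all $j\le\bar J$. Sum (6) over $I$ with $J=\bar J$ and $\epsilon<\rho-1/2$. The total is at most $2\sum_{k\ge1}e^{-c\epsilon^2u^2k}$, which is arbitrarily small for large $u$. Hence w.h.p. $\Gamma(\bar J)>\Gamma(I)$ for all $I<\bar J$.

For (iii), take $J=\min\{\bar J,\lfloor c(1)N\rfloor\}\asymp N$ and sum (6) over $I\le J/2$. The total is $O(Ne^{-cN})$, so $\widehat J^*>J/2$ w.h.p. ∎

For Corollary 1, (5) shows that $W_j\le0$ forces $|\tilde Z(\tau_j)|\ge\rho|x_j|-o_p(1)$ when $j>J^*$. Since $\min_{j\le\bar J}|x_j|\to\infty$ in probability, only $o_p(\bar J)$ of the $W_j$ are nonpositive. So w.h.p. $L=0$, and $\bar J\{1-o_p(1)\}$ candidates are selected. At most $J^*$ of them are true. ∎

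### C. Proof of Theorem 2

All bounds above are uniform under the stated conditions. By Lemma 1, the $R$ spurious values of each fold satisfy $|x_j|/M\to1$ in probability. Hence

$$\Delta_j^F/M=2\theta+2\operatorname{sgn}(x_j)Z^F(\tau_j)+o_p(1).\tag{7}$$

It remains to find the joint law of the $2R$ residuals. Conditioning on one fold does not suffice, because the residuals of one fold help determine the candidates of the other.

Let $\mathcal G_0$ consist of the grid points farther than $2m$ from all jumps. Call $(F,t)$ *high* if $t\in\mathcal G_0$ and $|X^F(t)|>0.9M$. Call it a *peak* if, in addition, $t$ maximizes $|X^F|$ over $\mathcal G_0\cap[t-m,t+m]$, with ties broken as in the search. Mark each peak with $\big(|X^F(t)|,\operatorname{sgn}\{X^F(t)\}Z^F(t)\big)$.

Use the mesh from the proof of Lemma 1. A given window of length $O(m)$ contains a high point with probability at most $N^{-0.81+o(1)}$.

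Now take two points that belong to different folds, or to the same fold and are more than $m$ apart. By (4), their correlation is at most $1/2+o(1)$ in absolute value. Their sum and difference thus have variance at most $3+o(1)$. So a given window contains two such high points with probability at most

$$N^{o(1)}\exp\{-(1.8M)^2/6\}=N^{-1.08+o(1)}.$$

In particular, w.h.p. no two such high points lie within $6m$ of each other.

By Lemma 1, w.h.p. the spurious candidates are all high. On these events they are exactly the $R$ highest peaks of their fold. Indeed, a spurious candidate that is not a peak has a better neighbor that was removed by an earlier spurious candidate. That would give two high points at a distance in $(m,2m]$. Conversely, one peak cannot remove another.

Marked peak indicators are independent beyond distance $6m$, and each window contains boundedly many peaks. Hence

$$b_1\le N^{1-1.62+o(1)}\to0,\qquad b_2\le N^{1-1.08+o(1)}\to0.$$

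The marked peaks are therefore close in total variation to a Poisson process, in which the two folds are independent. So the residual vectors of the two folds are asymptotically independent.

Within a fold, the spurious candidates are w.h.p. separated. By (4) and Step 1 of Section B, the variables $\operatorname{sgn}(x_j)\tilde Z(\tau_j)$ are then, given $\mathcal F$, centered Gaussian with covariance $\frac34I_R+o(1)$.

By (7), the increments $(\Delta_j^O+\Delta_j^E)/M$ converge jointly to i.i.d. $N(4\theta,6)$ variables. The limiting walk has an almost surely unique maximizer, which proves the first claim. The second is Sparre Andersen's arcsine law for the position of the maximum of a walk with continuous symmetric steps (Feller, 1971, Section XII.8). ∎

### D. Proof of Theorem 3

**D.1 Separating the outliers.** Let $T=\sqrt m/\log n$ and $\mathcal L=\{i:|\xi_i|>T\}$, where $1-\ell\le i\le n$. On $\mathcal L$, replace $\xi_i$ by an independent draw from the law of $\xi_1$ given $|\xi_1|\le T$. Then center the whole sequence.

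The resulting $\xi_i'$ satisfy the conditions of Lemma 1. They are independent of $\mathcal L$ and of $(\xi_i)_{i\in\mathcal L}$. Centering does not affect $G^F$, because $\sum_i\omega_i^F=0$.

Call $i$ a *spike* if $|\xi_i|>\sqrt m$. Suppose $\mathbb E|\xi_1|^{q_*}<\infty$. Since $nm=m^{q_*}$ and $q_*>2$,

$$nm\Pr(|\xi_1|>\sqrt m)^2\to0,\qquad nm^2\Pr(|\xi_1|>T)^3\to0,\qquad m\Pr(|\xi_1|>\sqrt m)\to0.$$

So w.h.p. the following hold:

- spikes are more than $10m$ from each other, from the jumps and from both ends of the series;
- there are $o(N)$ spikes;
- no window of length $4m$ contains three points of $\mathcal L$.

On this event,

$$U^F(t)=G^F(t)+\sum_{s\text{ spike}}\omega_s^F(t)\xi_s+O(1),\tag{8}$$

and the sum has at most one nonzero term. Also $\max_i|\xi_i|=o_p(n^{1/q_*})=o_p(m)$, so Lemma 2 applies.

**D.2 Proof of (i).** The moment condition implies the one in D.1 and gives $n\Pr(|\xi_1|>\sqrt m)\to0$. So w.h.p. there are no spikes. By Lemma 1(b), each spurious candidate has $|G^F|\ge M-o_p(M)$. Lemma 1(a) then forces $|G^F|=M+o_p(M)$ and $H^F=o_p(M)$ there. Each spurious gain is therefore $\{2\rho-1+o_p(1)\}M^2$. ∎

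**D.3 The response to a spike.** Now let all $\psi_l\ge0$. Put $\bar K=|\mathcal K|/K^*(0)$. This function is continuous, equals one only at zero, and vanishes outside $(-1,1)$.

The own fold of an index $s$ is the fold containing $s$ if $a>b$, and the other fold if $a<b$. Let $\chi_s^F=1$ if $F$ is the own fold of $s$, and $\chi_s^F=\phi$ otherwise. With $\nu=2K^*(0)\max(a,b)/(mv)\asymp m^{-1/2}$, the formula for $w_i$ gives

$$|\omega_s^F(t)|\le\nu\Big\{\chi_s^F\bar K\Big(\frac{s-t}m\Big)+o(1)\Big\}\qquad\text{for all }t,\tag{9}$$

$$\omega_s^F(t)=\nu\Big\{\chi_s^F\frac{\mathcal K((s-t)/m)}{K^*(0)}+o(1)\Big\}\qquad\text{for }t\notin(s,s+\ell].\tag{10}$$

**D.4 Proof of (ii).** List the spikes as $s_1,s_2,\dots$ in decreasing order of $y_r=\nu|\xi_{s_r}|$, breaking ties at random. Call those with $r\le\log n$ *leading*. Put

$$\Lambda=\max(M,y_1),\qquad\mu_n=\max\Big\{M,\ \max_{r>\log n}(y_r+M_r)\Big\},$$

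omitting terms that do not exist. "Near" will mean within $2m$.

*Step 1: a good event.* Apply Lemma 1 conditionally on $\mathcal L$ and $(\xi_i)_{i\in\mathcal L}$, letting $\epsilon\downarrow0$ slowly. W.h.p.,

$$\{(G^F)^2+(H^F)^2\}^{1/2}\le\begin{cases}M+o(M)&\text{everywhere},\\ M_r+o(M)&\text{near }s_r.\end{cases}\tag{11}$$

We claim that, w.h.p., every spurious candidate of either fold satisfies

$$|X^F|\ge\mu_n-o(\Lambda).\tag{12}$$

For the term $M$, apply Lemma 1(b) to $cN$ separated points that are not near any spike or jump.

For the other terms, note that the positions of the ordered innovations are exchangeable. By Hoeffding's inequality for sampling without replacement, w.h.p. each fold owns at least $r/4$ of the first $r$ spikes, simultaneously for all $r>\log n$. Apply Lemma 1(b) at $\lceil r/4\rceil$ of these spikes, with the signs of their innovations. The failure probabilities sum to $o(1)$ over $r>\log n$. By (8) and (10), more than $R$ of these points have $|X^F|\ge y_r+M_r-o(\Lambda)$. Each search step removes at most one of them, so (12) follows.

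The rest of the argument is deterministic. Suppose that, along a sequence of outcomes in the good event, $\Gamma(J^*+J)\ge\Gamma(J^*)$ for some $1\le J\le R$. Consider the first $J$ spurious candidates of each fold. Pass to a subsequence on which $J$, the types defined below, and the pattern of shared spikes are constant, and on which the finitely many normalized quantities involved converge.

The *value* of a candidate is $\lim|X^F|/\Lambda$, and the *size* of a spike is $\lim y_r/\Lambda$. Gains are divided by $\Lambda^2$. Let $\mu=\lim\mu_n/\Lambda$. Note that $|X^O|+|X^E|=O(\Lambda)$ at every spurious candidate.

*Step 2: candidates not near a leading spike.* Call these *ordinary*. If the candidate is near $s_r$, set $(y,w,\chi)=(y_r,M_r,\chi_{s_r}^F)$. Otherwise set $(y,w,\chi)=(0,M,1)$. By (8), (9), (11) and (12), the following chain holds up to $o(\Lambda)$:

$$\mu_n\le|X^F|\le\chi y+|G^F|\le\chi y+w\le y+w\le\mu_n.$$

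All of these are therefore equalities up to $o(\Lambda)$. The value is $\mu$. Also $|G^F|=w+o(\Lambda)$, so $H^F=o(\Lambda)$ by (11). If $\chi=\phi$, then $y=o(\Lambda)$. For either value of $\chi$, since $\phi\le\rho$,

$$|X^{\bar F}|\le\phi y+\rho w+o(\Lambda)\le\rho|X^F|+o(\Lambda).$$

The limiting gain is at most $(2\rho-1)\mu^2$.

*Step 3: candidates near a leading spike $s$ of size $z$.* Here $G^O$ and $G^E$ are $o(\Lambda)$, by (11). When fold $F$ first places a candidate near $s$, the point $s$ is still available. By (9) and (10), this candidate has value $\chi_s^Fz$. There are two cases.

- If $F$ owns $s$, call the candidate *own*. Its limiting gain is at most $(2\phi-1)z^2$.
- Otherwise call it *foreign*. Its limiting gain is at most $(2\phi-\phi^2)z^2$.

If $z>0$, (9) forces this first candidate to lie within $o(m)$ of $s$. Any later candidate of $F$ near $s$ is then at distance at least $m-o(m)$ from $s$. So, whether or not $z>0$, such later candidates have value zero and limiting gain zero.

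*Step 4: matching.* Let the foreign candidates of $\bar F$ with positive size have sizes $z_1\ge\dots\ge z_k$. We claim that, for each $i\le k$, fold $F$ has at least $i$ own candidates of size at least $z_i$.

Suppose not. Then one of the $i$ corresponding spikes has no candidate of $F$ near it, so all $J$ candidates of $F$ have value at least $z_i$. By (12), $\phi z_i\ge\mu$, so $z_i>\mu$ and none of these candidates is ordinary. At most $i-1$ of them are own. Thus at least $J-i+1$ are foreign, at distinct spikes owned by $\bar F$ and of size at least $z_i/\phi$.

In fold $\bar F$, these spikes produce values exceeding $\phi z_i$. Each must therefore receive a candidate before the foreign candidate of size $z_i$ is chosen. Together with its $i$ foreign candidates, $\bar F$ would then have $J+1$ candidates among its first $J$. This proves the claim.

So the foreign candidates of positive size can be matched one-to-one with own candidates of the other fold having at least the same size. A matched pair whose own member has size $z$ has limiting gain at most $-(1-4\phi+\phi^2)z^2$. This is negative, because $\rho<1/2$. Every unmatched candidate has nonpositive limiting gain, and negative limiting gain if its value is positive.

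Finally, the first spurious candidate of each fold has value at least $\max(\mu,\phi\lim y_1/\Lambda)\ge\phi>0$. The total limiting gain is therefore negative, a contradiction. ∎

**D.5 Proof of (iii).** Take a rapidly increasing sequence $n_k$ and set

$$m_k=n_k^{1-\eta},\qquad x_k=\sqrt{m_k}\log n_k,\qquad p_k=(n_km_k)^{-1/2}.$$

Give each of $\pm x_k$ probability $p_k/2$. Put the remaining mass equally on two points $\pm c_0$, chosen to make the variance one. We have $p_kx_k^q=m_k^{(q-q_*)/2}\log^qn_k$. For $n_k$ growing fast enough, the law is therefore well defined and has a finite $q$th moment. We may also arrange that $x_{k-1}\le\log n_k$ and $n_k\sum_{j>k}p_j\to0$.

Let $n=n_k$. W.h.p., $\mathcal L$ is exactly the set of spikes, all of them have $|\xi_s|=x_k$, and none is within $10m$ of a jump or an end. Their common height is $y=\nu x_k\asymp\log n$, whereas $\max|G^F|=O_p(M)=o_p(y)$.

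Since $\phi<2-\sqrt3<1/3$, we can choose $\epsilon>0$ such that $\bar K>(1+3\phi)/2$ on $[0,2\epsilon]$. Call a pair of spikes *close* if their distance is at most $10m$. Call it *good* if the spikes have opposite parity, the left one is negative, the right one is positive, and their distance is $Dm$ with $D\in[\epsilon,2\epsilon]$.

The expected numbers of close and good pairs tend to $10$ and $\epsilon/8$. For the indicators of close pairs, marked by their signs, $b_1+b_2=O(nm^2p_k^3)=O(mp_k)\to0$. So, with probability tending to $(\epsilon/8)e^{-10}>0$, there is exactly one close pair and it is good.

On this event, Lemma 2 applies, and (8) holds with at most two nonzero terms. Fix $F$. Let $s'$ be the member of the pair that $F$ owns, and let $s$ be the other member. Evaluate (10) at $t=s'$ if $s'$ is the right member, and at $t=s'+\ell+1$ otherwise. This shows that the first spurious candidate $\tau$ of $F$ satisfies

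$$|X^F(\tau)|\ge y\{1+\phi\bar K(D)-o(1)\}.$$

By (9), an isolated spike gives at most $y\{1+o(1)\}$. A point of $(s,s+\ell]$ gives at most $y\{\phi+\bar K(D)+o(1)\}$. Both bounds are too small, the second by the margin $(1-\phi)\{1-\bar K(D)\}y$. Hence $\tau$ is near the pair, and (10) applies to $s$ at $\tau$.

Say $X^F(\tau)>0$; the other sign is symmetric. The spike $s'$ contributes at most $y+o(y)$ to $X^F(\tau)$, so $s$ contributes at least $\phi\bar K(D)y-o(y)$. By (10), $s$ then contributes at least $\bar K(D)y-o(y)$ to $X^{\bar F}(\tau)$. By (9), $s'$ contributes at least $-\phi y-o(y)$ to $X^{\bar F}(\tau)$, and $X^F(\tau)\le(1+\phi)y+o(y)$. Therefore

$$2X^{\bar F}(\tau)-X^F(\tau)\ge y\{2\bar K(D)-1-3\phi-o(1)\}>0.$$

Both folds thus have $\Delta_{J^*+1}^F>0$, and so $\widehat J^*>J^*$. ∎

## References

Altman, N. S. (1990), "Kernel smoothing of data with correlated errors," *J. Amer. Statist. Assoc.*, 85, 749–759.

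Arratia, R., Goldstein, L., and Gordon, L. (1989), "Two moments suffice for Poisson approximations: the Chen–Stein method," *Ann. Probab.*, 17, 9–25.

Chakar, S., Lebarbier, E., Lévy-Leduc, C., and Robin, S. (2017), "A robust approach for estimating change-points in the mean of an AR(1) process," *Bernoulli*, 23, 1408–1447.

Chu, C.-K., and Marron, J. S. (1991), "Comparison of two bandwidth selectors with dependent errors," *Ann. Statist.*, 19, 1906–1918.

Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley.

Hart, J. D. (1991), "Kernel regression estimation with time series errors," *J. R. Stat. Soc. Ser. B*, 53, 173–187.

Ledoux, M., and Talagrand, M. (1991), *Probability in Banach Spaces*, Springer.

Pein, F., and Shah, R. D. (2021), "Cross-validation for change-point regression: pitfalls and solutions," arXiv:2112.03220.

Pelagatti, M., et al. (2026), "Smoothing splines with some discontinuities," arXiv:2610.33137.

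Wang, G., Zou, C., and Qiu, P. (2021), "Data-driven determination of the number of jumps in regression curves," manuscript dated April 20, 2021.

Wu, W., and Zhou, Z. (2019), "Multiscale jump testing and estimation under complex temporal dynamics," arXiv:1909.06307.

Xia, Z., and Qiu, P. (2015), "Jump information criterion for statistical inference in estimating discontinuous curves," *Biometrika*, 102, 397–408.

Zou, C., Wang, G., and Li, R. (2020), "Consistent selection of the number of change-points via sample-splitting," *Ann. Statist.*, 48, 413–439.
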